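\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\muc}{\mu_{\mathrm c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\Diamond$}}{\end{proof}}

\begin{document}

\title{Asymptotically Tight Bounds for Midpoints of Sets in Convex Position in High Dimension}
\author{Claude}
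\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chestnut, Hildebrand, and Zenklusen bounded the quantitative Doignon-Bell-Scarf number $c(n,k)$ by counting the midpoints of sets in convex position, and they pointed to the lack of sumset estimates that exploit convexity fully. We prove such estimates. Every finite set $A\subseteq\R^n$ in convex position satisfies $|A+A|\geq |A|^{1+(2-o(1))/n}$ as $n\to\infty$. Whatever the dimension, it also satisfies $|A+A|\geq |A|\,2^{(2\sqrt2-o(1))\sqrt{\log_2|A|}}$ as $|A|\to\infty$. The constants $2$ and $2\sqrt2$ are best possible, the second being the constant of Behrend's sphere construction. We deduce the optimal form of the sublinear Doignon-Bell-Scarf bound: $\sup_n c(n,k)/2^n=k\,2^{-(2\sqrt2+o(1))\sqrt{\log_2k}}$ as $k\to\infty$.
\end{abstract}

\section{Introduction}

Doignon~\cite{doignon}, Bell~\cite{bell}, and Scarf~\cite{scarf} proved that $2^n$ inequalities are enough to certify that a linear system in $\R^n$ has no integer solution. Aliev, Bassett, De Loera, and Louveaux~\cite{aliev} studied the corresponding question for systems with $k$ solutions.

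\begin{definition}
The number $c(n,k)$ is the least $t$ such that every finite system of linear inequalities in $\R^n$ with exactly $k$ integer solutions has a subsystem of at most $t$ inequalities with the same integer solutions.
\end{definition}

They showed that $c(n,k)=O(k)2^n$. Chestnut, Hildebrand, and Zenklusen~\cite{chz} made the first factor sublinear:
\begin{equation}\label{eq:chz}
c(n,k)\leq k\,e^{-\Omega(\log^{1/7}k)}\,2^n .
\end{equation}
Averkov, Gonz\'alez Merino, Henze, Paschke, and Weltge~\cite[Theorem 4]{averkov} found the order of growth in each fixed dimension by proving, for $n,k\ge1$,
\begin{equation}\label{eq:averkov}
\bigl\lfloor (k/(2n))^{1/(n+1)}\bigr\rfloor^{n-1}\leq c(n,k)\leq (3n)^{5n}k^{(n-1)/(n+1)},
\end{equation}
and they asked what happens when $n$ and $k$ vary together.

The proof of~\eqref{eq:chz} is a reduction to additive combinatorics. A finite set $A$ is in \emph{convex position} if all of its points are vertices of $\conv(A)$. Pairs of distinct points of such a set determine $|A+A|-|A|$ midpoints. Let $\muc(n,s)$ be the minimum of this number over all $s$-point sets in convex position in $\R^n$. An extremal system for $c(n,k)$ yields $c(n,k)$ integer points in convex position whose convex hull contains at most $k$ further integer points. Within each of the $2^n$ parity classes, all midpoints are integral. Hence~\cite[Section 3]{chz}
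\begin{equation}\label{eq:reduction}
c(n,k)\leq 2^n\max\{s:\muc(n,s)\leq k\}.
\end{equation}

In the plane, Erd\H{o}s, Fishburn, and F\"uredi~\cite{eff} showed that $\muc(2,s)=\Theta(s^2)$. For $n\geq3$, the estimates of~\cite{chz} are
\begin{equation}\label{eq:oldmu}
s\,e^{\Omega(\log^{1/7}s)}\leq \muc(n,s)\leq O_n\bigl(s^{1+2/(n-1)}\bigr).
\end{equation}
The lower bound uses convexity only through one forbidden linear equation. Stronger density theorems can be substituted into that argument. For example, the theorem of Schoen and Sisask~\cite{ss} on $x+y+z=3w$ raises $1/7$ to $1/5$, and even the absence of three-term progressions now gives $1/6-o(1)$, by work of Raghavan~\cite{raghavan}. Much more is known for points on convex plane curves~\cite{cdw} and on algebraic varieties of bounded degree~\cite{jw,hu}. A general set in convex position is of neither kind.

\subsection*{Our Contributions}

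Our first result says that the saving $2/(n-1)$ in the exponent on the right of~\eqref{eq:oldmu} is asymptotically correct.

\begin{theorem}\label{thm:power}
There are absolute constants $C$ and $n_0$ such that, for $n\geq n_0$, every finite set $A\subseteq\R^n$ in convex position satisfies
\[
|A+A|\geq |A|^{1+(2-\epsilon_n)/n},\qquad \epsilon_n=Cn^{-1/3}\log^2n .
\]
\end{theorem}

When the dimension is large compared with $\sqrt{\log|A|}$, a second effect matters: a set that makes real use of $m$ dimensions should expand by a further factor $2^m$. We show that the two effects multiply and that together they give the answer.

\begin{theorem}\label{thm:uniform}
As $\min\{n,s\}\to\infty$,
\[
\log_2\frac{\muc(n,s)}{s}=(1+o(1))\min_{1\leq m\leq n}\Bigl(m+\frac{2\log_2s}{m}\Bigr).
\]
In particular, $\min_n\muc(n,s)=s\,2^{(2\sqrt2+o(1))\sqrt{\log_2s}}$ as $s\to\infty$.
\end{theorem}

The examples are Behrend's lattice points on a sphere~\cite{behrend}; the lower bound is the new part. It implies that a subset of $\{1,\dots,N\}$ that is Freiman $2$-isomorphic to a set in convex position, of any dimension, has at most $N2^{-(2\sqrt2-o(1))\sqrt{\log_2N}}$ elements. Thus no other convex surface improves Behrend's constant. Elsholtz, Hunter, Proske, and Sauermann~\cite{ehps} have constructed progression-free sets with the smaller constant $2.667$, so Theorem~\ref{thm:uniform} is false for sets that are merely progression-free.

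Returning to integer programming, we find the best factor in~\eqref{eq:chz}.

\begin{theorem}\label{thm:dbs}
As $k\to\infty$,
\[
\sup_{n\geq1}\frac{c(n,k)}{2^n}=k\,2^{-(2\sqrt2+o(1))\sqrt{\log_2k}}.
\]
\end{theorem}

We do not determine the exact exponent of $\muc(n,s)$ in any fixed dimension $n\geq3$.

The ratio $2/n$ has a simple source. Let $a,b$ be independent random points of $A$. A bounded convex surface splits into roughly $\delta^{-n/2}$ pieces, each within distance $\delta$ of a hyperplane, so naming the piece that contains $a$ costs entropy $\frac n2\log\frac1\delta$. On the other hand, $a+b$ confines $b$ to a shell of thickness $\delta$. If $b$ is spread out down to scale $\delta$, this is worth $\log\frac1\delta$ in information about $b$. We want to repeat this exchange until no entropy is left. The obstacle is that $A$ may be fractal, with gaps of arbitrary size in different directions. We show that the entropy located at such irregular scales is controlled by the doubling of $A$, with constants independent of the dimension. For large $n$, that entropy is negligible.

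Several of the tools are borrowed. Section~\ref{sec:observe} uses Eldan's stochastic localization~\cite{eldan} in its information-theoretic form~\cite{em,gsv}. Its main estimate is in the spirit of Hochman's inverse theorem for entropy~\cite{hochman} and of the stochastic treatments of the Shannon-Stam inequality by Lehec~\cite{lehec} and by Eldan and Mikulincer~\cite{eldanmik}. Section~\ref{sec:boundary} uses Macbeath regions~\cite{macbeath}, the approximation idea of Dudley~\cite{dudley} and of Bronshteyn and Ivanov~\cite{bi}, outlier removal~\cite{dv}, and volume sampling~\cite{ab}.

Section~\ref{sec:observe} bounds the irregular scales, and Section~\ref{sec:boundary} carries out the exchange described above. The lower bounds for sumsets follow in Section~\ref{sec:lower}. Section~\ref{sec:match} gives the matching examples and proves Theorem~\ref{thm:dbs}.

\section{Observing a Point through Noise}\label{sec:observe}

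The goal of this section is Lemma~\ref{lem:regular}, which finds coordinates in which a random point is evenly spread over a range of scales. Convexity is not used here.

Logarithms are natural unless a base is shown. We write $H$, $h$, and $I$ for entropy, differential entropy, and mutual information, and $\|v\|_R^2=v^TRv$. Implied constants are absolute unless a subscript says otherwise. For a finitely supported random vector $X$ in $\R^n$, put
\[
\sigma(X)=\max H(X_1+X_2)-H(X),
\]
where the maximum is over all couplings of two copies of $X$. If $X$ is uniform on $A$, then $\sigma(X)\leq\log(|A+A|/|A|)$.

\begin{definition}
A \emph{view} is a pair $(V,P)$, where $V\subseteq\R^n$ is a linear subspace and the \emph{precision} $P$ is a positive semidefinite matrix. The corresponding \emph{observation} of $X$ consists of the coset $X+V$ and the vector $PX+P^{1/2}g$, with $g$ an independent standard Gaussian. Let $J(V,P)$ be the mutual information between $X$ and the observation, and let $M(V,P)$ be the expected conditional covariance of $X$ given the observation.
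\end{definition}

Only the restriction of the quadratic form $P$ to $V$ matters, and the range of $M$ lies in $V$. Independent observations with precisions $P$ and $R$ are together equivalent to one with precision $P+R$. If $P$ is positive definite on $V$, then \emph{standard coordinates} are coordinates on $V$ in which $P$ is the identity. In these coordinates the observation is $X+g$, with $g$ a standard Gaussian in $V$, and so $M\preceq I$. It follows, by continuity if $P$ is singular, that $MPM\preceq M$ for every view.

We recall some standard facts~\cite{eldan,em,gsv}. Fix $V$ and let $P_t$ be a $C^1$ path with $\dot P\succeq0$. The conditional law $p_t$ of $X$, its mean $m_t$, and its covariance $\Sigma_t$ satisfy
\begin{equation}\label{eq:sde}
dp_t(z)=p_t(z)\langle z-m_t,\dot P^{1/2}dW_t\rangle,\qquad dm_t=\Sigma_t\dot P^{1/2}dW_t,
\end{equation}
for a Brownian motion $W$. Consequently,
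\begin{equation}\label{eq:immse}
\dot J=\tfrac12\tr(M\dot P),\qquad -\dot M=M\dot PM+D,\qquad D\coloneqq\E\bigl[(\Sigma-M)\dot P(\Sigma-M)\bigr]\succeq0 .
\end{equation}
Moreover, if $g$ is independent of $(X,T)$, and $R$ and $\hat X$ are functions of $T$, then
\begin{equation}\label{eq:channel}
I(X;RX+R^{1/2}g\mid T)\leq\tfrac12\E\|X-\hat X\|_R^2 .
\end{equation}

\begin{definition}
A \emph{schedule} starts at the view $(\R^n,0)$ and has finitely many steps. A \emph{continuous step} keeps $V$ fixed and moves $P$ along a $C^1$ path with $\dot P\succeq0$. An \emph{exact step} replaces $V$ by a subspace of $V$. The \emph{defect} of the schedule is
\[
\int\Bigl(\tr\bigl((M-MPM)\dot P\bigr)+\tr(PD)\Bigr)dt,
\]
integrated over the continuous steps. Both terms are nonnegative.
\end{definition}

The first term vanishes when every direction is either fully spread at the current scale or fully determined. The next lemma limits the total deviation from this alternative.

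\begin{lemma}\label{lem:defect}
Every schedule has defect at most $24\sigma(X)$.
\end{lemma}

\begin{proof}
Append an exact step to $V=\{0\}$. The process $p_t$ can be simulated by solving~\eqref{eq:sde} during continuous steps and, at each exact step, drawing the coset from the current law with a fresh uniform variable. The simulation ends in a point mass whose location has the law of $X$.

Run two simulations with independent uniform variables and with the Brownian motions
\[
W^1=\tfrac{\sqrt3}{2}U+\tfrac12U',\qquad W^2=\tfrac{\sqrt3}{2}U-\tfrac12U',
\]
where $U,U'$ are independent Brownian motions. Thus $W^1$ and $W^2$ have correlation $\frac12$. Let $X^1,X^2$ be the endpoints, let $Y=X^1+X^2$, and let $\cF_t$ be the joint history. Then $\E[Y\mid\cF_t]=\bar Y_t\coloneqq m_t^1+m_t^2$.

We first bound the covariance of $Y-\bar Y_t$. Put $\Gamma_t=\int_{u\geq t}M\dot PM\,du$. Average $X^i-m^i_t$ over the uniform variables and expand the result in Wiener chaos. The constant term is zero. By~\eqref{eq:sde}, the first chaos is $\int_{u\geq t}M\dot P^{1/2}dW^i$, which has covariance $\Gamma_t$. The higher terms have total covariance at most $M_t-\Gamma_t$. The $j$th chaos contributes to the cross-covariance of the two copies with the factor $2^{-j}$. Hence
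\begin{equation}\label{eq:cov}
\E(Y-\bar Y_t)(Y-\bar Y_t)^T\preceq 2M+\Gamma+\tfrac12(M-\Gamma)=3M-\tfrac12(M-\Gamma).
\end{equation}

During a continuous step, write the martingale $\pi_t(z)=\Pr(Y=z\mid\cF_t)$ as $d\pi(z)=\langle\alpha(z),dU\rangle+\langle\alpha'(z),dU'\rangle$. Comparing the coefficients of $dU$ in $d\bar Y$ gives
\[
\sum_z(z-\bar Y)\alpha(z)^T=\tfrac{\sqrt3}{2}(\Sigma^1+\Sigma^2)\dot P^{1/2}.
\]
By It\^o's formula, $H(Y\mid\cF_t)$ decreases at rate at least $\frac12\E\sum_z|\alpha(z)|^2/\pi(z)$. Apply $|\alpha|^2/\pi\geq2\langle\alpha,w\rangle-\pi|w|^2$ with $w=\dot P^{1/2}(z-\bar Y)/\sqrt3$. By~\eqref{eq:cov}, the rate is at least
\[
\tr(M\dot P)-\tfrac16\E\|Y-\bar Y\|_{\dot P}^2\geq\dot J+\tfrac1{12}\tr\bigl((M-\Gamma)\dot P\bigr).
\]
At an exact step, the revealed cosets $Z^1,Z^2$ are independent given the past, and $Z^1+Z^2$ is a function of $Y$. So the conditional entropy of $Y$ drops by at least $H(Z^1+Z^2\mid\text{past})\geq H(Z^1\mid\text{past})$, which is the increase of $J$. The total increase of $J$ is $H(X)$. Therefore
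\[
\int\tr\bigl((M-\Gamma)\dot P\bigr)dt\leq12\bigl(H(Y)-H(X)\bigr)\leq12\sigma(X).
\]
By Fubini's theorem, the left side equals $\int\tr((M-MPM)\dot P)\,dt$. Exact steps only decrease $M$, so~\eqref{eq:immse} gives $M_t-\Gamma_t\succeq\int_{u\geq t}D\,du$. Hence the left side is also at least $\int\tr(PD)\,dt$.
\end{proof}

\begin{definition}
Let $L\geq1$. A view $(V,P)$ is \emph{$L$-regular} if $V=\{0\}$, or if $P$ is positive definite on $V$ and, in standard coordinates, every form $R$ on $V$ with $0\preceq R\preceq e^{2L}I$ satisfies
\begin{equation}\label{eq:regular}
J(V,P+R)-J(V,P)\geq\tfrac12\log\det(I+R)-\rank R .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:regular}
Let $L\geq1$ and $\eta>0$. Every schedule has an extension that ends in an $L$-regular view and increases $J$ by at most $9L^2\Delta+\eta$, where $\Delta$ is the added defect.
\end{lemma}

\begin{proof}
Adding a tiny multiple of the identity makes $P$ positive definite at arbitrarily small cost in $J$. We then alternate between two procedures.

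The first procedure reaches a view with $V=\{0\}$ or with $M\succeq\frac12I$ in standard coordinates. Working on $V$, put $\tilde M=P^{1/2}MP^{1/2}$ and $f(t)=\max\{\frac34-t,0\}$, and follow
\[
\dot P=P^{1/2}f(\tilde M)P^{1/2}.
\]
The right side is locally Lipschitz in $P$ and is at most $P$, so the solution exists for all time. Along it,
\[
\tr\bigl((M-MPM)\dot P\bigr)=\tr\bigl((\tilde M-\tilde M^2)f(\tilde M)\bigr)\geq\tfrac14\tr\bigl(\tilde Mf(\tilde M)\bigr)=\tfrac12\dot J,
\]
so $J$ grows by at most twice the added defect. If $P_t$ stays bounded, then it converges to a point where $f(\tilde M)=0$, and we stop once $\tilde M\succeq\frac12I$. Otherwise $V'=\{v\in V:\sup_t\|v\|_{P_t}<\infty\}$ is a proper subspace of $V$. Two points of $\supp X$ in different cosets of $V'$ are distinguished by the observation with probability tending to one. Hence, at a late time, the exact step to $V'$ costs arbitrarily little. We take that step and restart the procedure. There are at most $n$ such steps altogether.

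The second procedure applies when $M_0\coloneqq M(V,P)\succeq\frac12I$ in standard coordinates and~\eqref{eq:regular} fails for some $R$ of rank $d\geq1$. Follow $P+R_t$, where
\[
R_t=(e^t-1)e^{-2L}R,\qquad 0\leq t\leq\log(1+e^{2L})\leq3L,
\]
and let $\Delta'$ be the defect of this step. Put $N_t=(M_0^{-1}+R_t)^{-1}$. This is the error covariance of the best linear correction of the old conditional mean, so $M\preceq N$. Also $\dot R\preceq I+R_t\preceq N^{-1}\preceq2(I+R_t)$. The function $e(t)=\tr(I-N^{-1}M)$ starts at zero, and~\eqref{eq:immse} gives
\[
\dot e=-\tr\bigl(\dot R(M-MN^{-1}M)\bigr)+\tr(N^{-1}D)\leq2\tr\bigl((I+R_t)D\bigr).
\]
Thus $\tr((N-M)\dot R)\leq e(t)\leq2\Delta'$. Since $\int\tr(N\dot R)\,dt=\log\det(I+M_0R)$, the increase of $J$ is at least
\[
\tfrac12\log\det(I+M_0R)-3L\Delta'\geq\tfrac12\log\det(I+R)-\tfrac d2-3L\Delta'.
\]
The failure of~\eqref{eq:regular} forces $\Delta'\geq d/(6L)$. On the other hand, $M\preceq N$ shows that $J$ increases by at most $\frac12\log\det(I+R)\leq\frac32dL\leq9L^2\Delta'$.

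Each use of the second procedure adds defect at least $1/(6L)$. By Lemma~\ref{lem:defect}, the alternation ends.
\end{proof}

\section{Following the Boundary}\label{sec:boundary}

This section proves the entropy inequality from which our lower bounds are derived.

\begin{proposition}\label{prop:main}
Let $n$ be sufficiently large, and let $X$ be a random vector in $\R^n$ whose support is finite and in convex position. Let $a,b$ be independent copies of $X$, and let $y$ be an observation of $b$ with any view. Then
\[
H(b\mid y)\leq\bigl(1+O(n^{-1/3}\log^2n)\bigr)\frac n2\,I(b;a+b\mid y)+O(n^{2/3})\,\sigma(X).
\]
\end{proposition}

Throughout the section, $x=a+b$, $L=n^{1/3}$, and $\delta=e^{-L}$.

We reveal information gradually. The \emph{state} $\cS=(\cA,\cB)$ consists of a list $\cA$ of labels of $a$ and a list $\cB$ of observations of $b$. A \emph{label} is a function of $a$ and of fresh randomness, and it is recorded together with that randomness. Each view used for $b$ is determined by the earlier labels. Therefore $a$ and $b$ are independent given $\cS$. Moreover, given $a$ and $\cA$, the list $\cB$ is an ordinary observation of $b$ with a fixed view. We keep track of
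\[
F=H(a\mid x,\cS)=H(b\mid x,\cS),\qquad \Phi=I(b;x\mid\cS)=H(b\mid\cS)-F.
\]
The chain rule gives two rules for these quantities.
\begin{enumerate}[(i)]
\item A new observation $o$ decreases $\Phi$ by $I(o;x\mid\cS)$. It decreases $F$ by at most the increase of $J$.
\item A new label decreases $F$ and increases $\Phi$ by the same amount. This amount is at most the \emph{cost} of the label, which is its entropy given $x$, $\cS$, and its fresh randomness.
\end{enumerate}

\begin{lemma}\label{lem:label}
Suppose the current view $(V,P)$ has $P$ positive definite on $V$. There is a label of cost $O(\log n/n)$ such that any two points with the same label differ by a vector $v\in V$ with $\|v\|_P\leq n^3$.
\end{lemma}

\begin{proof}
Extend the standard coordinates on $V$ linearly to $\R^n$. The label consists of $a+V$ and the integers $\lfloor(a_i+\xi_i)/n^2\rfloor$, where the $\xi_i$ are independent and uniform on $[0,n^2]$. From $x$ and $\cS$ one computes $x-(b+g)=a-g$, and in particular $a+V$. The $i$th integer differs from $\lfloor(a_i-g_i+\xi_i)/n^2\rfloor$ by an integer of expected absolute value $\E|g_i|/n^2\leq n^{-2}$. Such an integer has entropy $O(n^{-2}\log n)$.
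\end{proof}

The next lemma is the exchange described in the introduction.

\begin{lemma}\label{lem:round}
Fix the labels revealed so far, and suppose the current view $(V,P)$ is $L$-regular with $V\neq\{0\}$. There is a finite sequence of labels and observations, called a \emph{round}, that decreases $\Phi$ and $F$ by amounts satisfying
\[
\Delta\Phi\geq1,\qquad \Delta F\leq\Bigl(1+O\Bigl(\frac{\log^2n}{L}\Bigr)\Bigr)\frac n2\,\Delta\Phi .
\]
\end{lemma}

\begin{proof}
Begin with the label of Lemma~\ref{lem:label}, and condition on its value until the last paragraph of the proof. Let $\rho$ be the resulting law of $a$ and let $\cB_0$ be the observations so far. We use the standard coordinates of $(V,P)$, with unit ball $B\subseteq V$. The polytope $K=\conv(\supp\rho)$ lies in a coset of $V$ and has diameter at most $n^3$. Fix $a_*\in K$.

For $r>0$ and $z\in K$, put $K_r=K+rB$ and consider the centered Macbeath region
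\[
W_r(z)=\{v\in V:z\pm v\in K_r\}.
\]
It increases with $r$ and contains $rB$. By convexity,
\begin{equation}\label{eq:macbeath}
W_{r/2}(z)\supseteq\tfrac12W_r(z),\qquad\text{and}\qquad z'-z\in\tfrac13W_r(z)\ \Longrightarrow\ W_r(z')\supseteq\tfrac23W_r(z).
\end{equation}

\medskip\noindent\emph{Description of the round.}
Let $r_j=2^{p-j}\delta$ for $j=0,\dots,p$, where $p=O(L)$ is minimal with $r_0\geq3n^3$. Before stage $j$, any two points $z,z'\in\supp\rho$ consistent with the labels will satisfy $z'-z\in\frac13W_{r_j}(z)$. This holds for $j=0$.

In stage $j$, choose a consistent point $z_j$. By John's theorem there is a centered ellipsoid $E_j$ with $E_j\subseteq W_{r_j}(z_j)\subseteq\sqrt nE_j$. Make an observation $o_j$ of $b$ with the additional precision $R_j$ whose unit ball is $n^{-4}E_j$, and then apply Lemma~\ref{lem:label}. By~\eqref{eq:macbeath}, points $z,z'$ that are still consistent satisfy
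\[
z'-z\in n^{-1}E_j\subseteq\tfrac3{2n}W_{r_j}(z)\subseteq\tfrac3nW_{r_j/2}(z),
\]
so the requirement holds for the next stage. The labels of all stages together cost at most $1$. Since $a$ is always consistent, we also have
\begin{equation}\label{eq:coarse}
\|v\|_{R_j}\leq n^5\qquad\text{for all }v\in W_\delta(a)\text{ and all }j.
\end{equation}

After the last stage, draw $b'$ from the conditional law of $b$ given the final state, independently of $(a,b)$ given that state. Given $a$ and all labels, the pairs $(b',\cB)$ and $(b,\cB)$ have the same law. In particular, $(b',\cB_0)$ is distributed as $(b,\cB_0)$ and is independent of $a$. Furthermore, $b$ and $b'$ each differ from the final least-squares estimate by a centered Gaussian whose precision is at least $I+R_p$. As $E_p\subseteq\frac32W_\delta(a)$, it follows for large $n$ that
\begin{equation}\label{eq:fine}
\Pr\bigl(x-b'\notin a+W_\delta(a)\bigm|a\bigr)\leq e^{-n},\qquad \E\bigl[|x-b'-a|^4\bigm|a\bigr]=O(n^2).
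\end{equation}
We will compare both $\Delta\Phi$ and $\Delta F$ with
\[
G\coloneqq I(b';x\mid\cB_0).
\]

\begin{claim}\label{cl:gain}
The stages decrease $\Phi$ by at least $G-1$.
\end{claim}

\begin{claimproof}
Let $\cS_j$ be the state before stage $j$. By rules (i) and (ii), it suffices to show $G\leq\sum_jI(o_j;x\mid\cS_j)$. Generate $(\cB_0,x)$ first, then the observations and labels in order, and finally $b'$. Compare the true process with the one in which each $o_j$ is drawn from its conditional law given $\cS_j$ alone, all other conditional laws being unchanged. The relative entropy of the first process with respect to the second is $\sum_jI(o_j;x\mid\cS_j)$.

In the second process, the posterior of $b$ computed from the state is a martingale even given $x$, because labels leave it unchanged and observations preserve it on average. Thus $b'$ and $x$ are independent given $\cB_0$, with their true conditional laws. The claim follows from the data processing inequality.
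\end{claimproof}

Write $G=\E\iota$, where $\iota=\log\bigl(\Pr(x\mid b',\cB_0)/\Pr(x\mid\cB_0)\bigr)$, and put $\gamma(a)=\E[\iota\mid a]$. Since $\E\iota_-\leq\E e^{-\iota}\leq1$,
\begin{equation}\label{eq:gamma}
\E\gamma(a)_+\leq G+1.
\end{equation}
Call $q\colon\supp\rho\to V$ a \emph{normal field} if $\langle q(z),z'-z\rangle\leq\delta$ for all $z\in\supp\rho$ and $z'\in K_\delta$. This forces $|q|\leq1$. The next claim says that the normals at points with small $\gamma$ lie in a small ellipsoid. Otherwise a few sums would determine $b'$ too accurately.

\begin{claim}\label{cl:ellipsoid}
Let $q$ be a normal field and $\theta\geq0$. There is a set $S\subseteq\{\gamma\leq\theta\}$ with $\rho(\{\gamma\leq\theta\}\setminus S)\leq3L/n^2$ such that the matrix $T=\delta^2I+\E[qq^T1_S]$ satisfies $q^TT^{-1}q\leq n^3$ on $S$, and its eigenvalues $e^{-2\lambda_i}$ satisfy
\begin{equation}\label{eq:eigen}
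\sum_i(t-\lambda_i)_+\leq|\{i:\lambda_i<t\}|\,\bigl(\theta+O(\log n)\bigr)\qquad\text{for all }t\leq L-1.
\end{equation}
\end{claim}

\begin{claimproof}
Start from $S=\{\gamma\leq\theta\}$. Repeatedly delete a point $z$ with $q^TT^{-1}q>n^3$ and update $T$. Each deletion lowers $\log\det T$ by at least $n^3\rho(z)$. Since $\delta^2I\preceq T\preceq2I$, the total decrease is at most $3nL$. This gives $S$.

Fix $t\le L-1$. Let $U$ be the span of the eigenvectors with $\lambda_i<t$, let $\Pi$ be the orthogonal projection onto $U$, and let $d=\dim U$. We may assume $d\geq1$. Put $\tilde q=T^{-1/2}\Pi q$. On $S$ we have $|\tilde q|^2\leq n^3$ and $|q-\Pi q|\leq n^{3/2}e^{-t}$. On $U$ we have $\Lambda\coloneqq\E[\tilde q\tilde q^T1_S]\succeq(1-\delta^2e^{2t})I\succeq\frac12I$.

\emph{Choosing $d$ sums.} For $(a_1,\dots,a_d)\in S^d$, let $Q$ be the $d\times d$ matrix with columns $\tilde q(a_i)$. By the Cauchy-Binet formula,
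\[
\int_{S^d}(\det Q)^2\,d\rho^{\otimes d}=d!\det\Lambda,\qquad
\int_{S^d}\|\operatorname{adj}Q\|_{\mathrm{HS}}^2\,d\rho^{\otimes d}\leq d!\det\Lambda\cdot\tr\Lambda^{-1}.
\]
Under the law with density proportional to $(\det Q)^2$, the mean of $\|Q^{-1}\|_{\mathrm{HS}}^2$ is therefore at most $2d$. Condition this law on $\|Q^{-1}\|_{\mathrm{HS}}^2\leq4d$. The result has density at most $2(2n^3)^d$ with respect to $\rho^{\otimes d}$.

Draw $(a_1,\dots,a_d)$ from this law, independently of $(b',\cB_0)$. Then draw $x_1,\dots,x_d$ independently, $x_i$ from the conditional law of $x$ given $a=a_i$, $b'$, and $\cB_0$. Use $\prod_i\Pr(x_i\mid\cB_0)$, taken under the original law, as a reference measure. This bounds $I(b';x_1,\dots,x_d\mid\cB_0)$ by $\sum_i\E\gamma(a_i)$ plus the conditional relative entropy of $(x_1,\dots,x_d)$ with respect to $\prod_i\Pr(x_i\mid b',\cB_0)$. By data processing, the latter is at most the logarithm of the density bound. Hence
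\begin{equation}\label{eq:dsums}
I(b';x_1,\dots,x_d\mid\cB_0)\leq d\bigl(\theta+O(\log n)\bigr).
\end{equation}

\emph{Recovering $b'$.} Round $2\sum_i\tilde q(a_i)$ to a nearest point $\tilde\ell$ of $(2d)^{-1}\Z^d$, and put $\ell=T^{1/2}\tilde\ell$. The bound on $Q^{-1}$ gives $\ell=\sum_ic_i\Pi q(a_i)$ with $1\leq c_i\leq3$. Also, $\ell$ takes at most $n^{O(d)}$ values. Let $\beta$ minimize $\langle\ell,\cdot\rangle$ over $\bigcap_i(x_i-K_\delta)$, with a fixed rule for ties. If the intersection is empty, let $\beta=x_1-a_*$. Put $v=b'-\beta$.

Suppose that $x_i-b'\in a_i+W_\delta(a_i)$ for all $i$. Then $b'$ lies in the intersection, so $\langle\ell,v\rangle\geq0$ and $|v|\leq2n^3$. Since $q$ is a normal field and $W_\delta(a_i)$ is symmetric,
\[
\langle q(a_i),v\rangle=\langle q(a_i),x_i-\beta-a_i\rangle-\langle q(a_i),x_i-b'-a_i\rangle\leq2\delta .
\]
Thus each number $\langle\Pi q(a_i),v\rangle$ is at most $n^5e^{-t}$. Their sum with weights $c_i$ is nonnegative, so each has absolute value at most $3n^6e^{-t}$. These numbers are the coordinates of $Q^TT^{1/2}\Pi v$, and so $|T^{1/2}\Pi v|\leq n^8e^{-t}$. In other words, $\|v\|_R\leq1$ for
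\[
R=n^{-16}e^{2t}\,\Pi T\Pi\preceq e^{2L}I .
\]
By~\eqref{eq:fine}, our supposition fails with probability at most $ne^{-n}$. In every case $|v|\leq|x_1-b'-a_1|+2n^3$. The fourth moment bound in~\eqref{eq:fine} and the Cauchy-Schwarz inequality now give $\E\|v\|_R^2\leq2$.

By~\eqref{eq:channel} and~\eqref{eq:dsums},
\[
J(V,P+R)-J(V,P)\leq I(b';\beta\mid\cB_0)+1\leq d\bigl(\theta+O(\log n)\bigr).
\]
By regularity, the left side is at least $\sum_i(t-\lambda_i)_+-O(d\log n)$.
\end{claimproof}

We apply Claim~\ref{cl:ellipsoid} to two normal fields. The first application is the place where convex position is used.

\begin{claim}\label{cl:large}
$G=\Omega(L/\log n)$.
\end{claim}

\begin{claimproof}
Every $z\in\supp\rho$ is a vertex of $K$, so it has a unit outer normal $q(z)\in V$. These vectors form a normal field. Take $\theta=2(G+1)$. By~\eqref{eq:gamma} and Markov's inequality, $\tr T\geq\rho(S)\geq\frac14$. Hence the least $\lambda_i$, say $\lambda_1$, is at most $\frac12\log(4n)$.

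Let $w(t)=\sum_i(t-\lambda_i)_+$. Inequality~\eqref{eq:eigen} says that $(\log w)'\geq1/(\theta+O(\log n))$ almost everywhere on $(\lambda_1,L-1)$. Since $w(\lambda_1+1)\geq1$ and $w(L-1)\leq nL$, we get
\[
L-2-\lambda_1\leq\bigl(2G+O(\log n)\bigr)\log(nL).
\]
The claim follows because $L/\log^2n\to\infty$.
\end{claimproof}

\begin{claim}\label{cl:cost}
The stages decrease $F$ by at most $\frac n2G+O(n\log n)$.
\end{claim}

\begin{claimproof}
Nesterov and Nemirovskii~\cite[Section 2.5]{nn} showed that every convex body of dimension at most $n$ has a self-concordant barrier with parameter $\nu=O(n)$. Let $\Psi$ be such a barrier for $K_\delta$. We need three standard properties~\cite[Chapter 4]{nesterov}. For points $z,z'$ of the relative interior, with $r=\|z'-z\|_{\nabla^2\Psi(z)}$,
\[
\langle\nabla\Psi(z),z'-z\rangle\leq\nu,\qquad
\langle\nabla\Psi(z')-\nabla\Psi(z),z'-z\rangle\geq\frac{r^2}{1+r},
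\]
and $z+v\in K_\delta$ whenever $\|v\|_{\nabla^2\Psi(z)}\leq1$. The first property shows that $q=\delta\nabla\Psi/\nu$ is a normal field. The other two show that, for $z,z'\in\supp\rho$ and large $n$,
\begin{equation}\label{eq:close}
\langle q(z')-q(z),z'-z\rangle\leq n^{-15}\delta\ \Longrightarrow\ z'-z\in n^{-6}W_\delta(z).
\end{equation}

For each integer $\theta\in[0,L]$, let $S_\theta$ and $T_\theta$ be given by Claim~\ref{cl:ellipsoid}. Put $\theta(z)=\lceil\gamma(z)_+\rceil$. The \emph{type} of $z$ is $\theta(z)$ if $\theta(z)\leq L$ and $z\in S_{\theta(z)}$. Otherwise the type is $\infty$, and we set $T_\infty=I$. Let $T$, with eigenvalues $e^{-2\lambda_i}$, be the matrix belonging to the type of $z$. Then $\lambda_i\leq L$ and $q(z)^TT^{-1}q(z)\leq n^3$. By~\eqref{eq:eigen} with $t=L-1$, or trivially if $\theta(z)>L$,
\begin{equation}\label{eq:volume}
\sum_i(L-\lambda_i)\leq n\bigl(\theta(z)+O(\log n)\bigr).
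\end{equation}
The exceptions are the points deleted from the sets $S_\theta$. They have total probability $O(L^2/n^2)$, and for them the sum is at most $nL$.

In an orthonormal eigenbasis of $T$, the $i$th coordinate of
\[
\zeta(z)=T^{1/4}(z-a_*)+T^{-1/4}q(z)
\]
has absolute value at most $2n^3e^{-\lambda_i/2}$. Partition $V$ into coordinate cubes of side $n^{-8}\sqrt\delta$. For a given type, $\zeta$ meets at most $n^{O(n)}\prod_ie^{(L-\lambda_i)/2}$ cubes. Let $Z$ record the type of $a$ and the cube containing $\zeta(a)$. By~\eqref{eq:gamma} and~\eqref{eq:volume},
\[
H(Z)\leq\tfrac n2G+O(n\log n).
\]

Choose a point $\bar a\in\supp\rho$ representing each value of $Z$. Since $4\langle u,u'\rangle\leq|u+u'|^2$,
\[
4\langle q(\bar a)-q(a),\bar a-a\rangle\leq|\zeta(\bar a)-\zeta(a)|^2\leq n^{-15}\delta .
\]
By~\eqref{eq:close} and~\eqref{eq:coarse}, $\|b-(x-\bar a)\|_{R_j}=\|\bar a-a\|_{R_j}\leq1/n$. Hence~\eqref{eq:channel} gives $I(a;o_j\mid Z,x,\cS_j)\leq n^{-2}$. The decrease of $F$ is the information that the stages give about $a$, conditionally on $(x,\cB_0)$. By the chain rule, it is at most $H(Z)+(p+1)n^{-2}$ plus the cost of the labels.
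\end{claimproof}

Finally, average over the first label, which itself changes $F$ and $\Phi$ by at most $1$. If $\bar G$ is the average of $G$, then $\Delta\Phi\geq\bar G-2$, $\bar G=\Omega(L/\log n)$, and $\Delta F\leq\frac n2\bar G+O(n\log n)$. These inequalities prove the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Start with no labels and with $\cB=y$, and call the initial values $F_0$ and $\Phi_0$. The view of $y$ is the end of a schedule. Fix $\eta>0$. In the $i$th iteration, extend the schedule by Lemma~\ref{lem:regular} with error $2^{-i}\eta$, and then perform a round if $V\neq\{0\}$. All choices can be made to depend only on the successive finite sets of points consistent with the labels.

For every outcome of the labels, the views form a schedule, where the observations in a round are represented by straight paths. By Lemmas~\ref{lem:defect} and~\ref{lem:regular}, the extensions increase $J$ by at most $216L^2\sigma(X)+\eta$ in total. By rule (i), they decrease $F$ by at most this amount, and they do not increase $\Phi$.

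Since $\Phi\geq0$, the rounds decrease $\Phi$ by at most $\Phi_0$ in total. By Lemma~\ref{lem:round}, the expected number of rounds is at most $\Phi_0$. So the probability that $V\neq\{0\}$ after $i$ iterations tends to zero, and $F$ tends to zero with it. Adding up the decreases of $F$ yields
\[
F_0\leq\Bigl(1+O\Bigl(\frac{\log^2n}{L}\Bigr)\Bigr)\frac n2\,\Phi_0+216L^2\sigma(X)+\eta .
\]
Let $\eta\to0$, and use $H(b\mid y)=F_0+\Phi_0$ and $L=n^{1/3}$.
\end{proof}

\section{Asymptotic Lower Bounds}\label{sec:lower}

In this section, $A\subseteq\R^n$ is in convex position, $s=|A|$, and $X$ is uniform on $A$. We write $\kappa=\log(|A+A|/s)$, so that $\sigma(X)\leq\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Apply Proposition~\ref{prop:main} with the view $(\R^n,0)$. Since $I(b;a+b)=H(a+b)-H(a)\leq\kappa$, we get $\log s\leq(1+O(n^{-1/3}\log^2n))\frac n2\kappa$.
\end{proof}

Independent summands do not see the whole factor $2^m$ in Theorem~\ref{thm:uniform}, because their sum concentrates. We recover it by drawing the two summands close to each other. Put
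\[
\varphi(n,s)=\min_{1\leq m\leq n}\Bigl(m\log2+\frac{2\log s}{m}\Bigr).
\]

\begin{proposition}\label{prop:uniform}
As $\min\{n,s\}\to\infty$, we have $\kappa\geq(1-o(1))\varphi(n,s)$, uniformly in $A$.
\end{proposition}

\begin{proof}
Fix $0<\epsilon<1/10$. We show that $\kappa\geq(1-O(\epsilon))\varphi$ when $n$ and $s$ are large in terms of $\epsilon$. If $n\leq\epsilon\sqrt{\log s}$, then $\varphi\leq(2+\epsilon)(\log s)/n$ and Theorem~\ref{thm:power} suffices. Otherwise $\varphi=O_\epsilon(\sqrt{\log s})$, and we may assume that $\kappa\leq\varphi$.

\medskip\noindent\emph{Choosing a scale.}
Let $u=\frac12\log(1+1/\epsilon)$ and $L=u+(1+u)/\epsilon$. Lemmas~\ref{lem:defect} and~\ref{lem:regular} give an $L$-regular view $(V,P)$ with $J(V,P)=O_\epsilon(\kappa+1)$. For large $s$ this is less than $\log s$, so $m=\dim V\geq1$.

The function $\psi(t)=J(V,e^{2t}P)-mt$ has derivative $\tr M-m\leq0$, where $M$ is taken in the standard coordinates of $(V,e^{2t}P)$. Regularity gives $\psi(0)-\psi(L)\leq m$. By averaging, some $t\in[0,L-u]$ satisfies $-\psi'(t)+\psi(t)-\psi(t+u)\leq\epsilon m$. Replace $P$ by $e^{2t}P$ and pass to its standard coordinates. With $J_1=J(V,P)$ and $J_2=J(V,(1+1/\epsilon)P)$, we have
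\begin{equation}\label{eq:scale}
\tr M\geq(1-\epsilon)m,\qquad J_2\geq J_1+\tfrac m2\log\tfrac1\epsilon-\epsilon m,\qquad J_2=O_\epsilon(\kappa+m).
\end{equation}

\medskip\noindent\emph{The factor $2^m$.}
Let $b$ be uniform on $A$, and put $y=b+g$ and $y'=b+\sqrt\epsilon\,g'$, where $g,g'$ are independent standard Gaussians in $V$. Let $X_y$ have the conditional law of $b$ given $y$. Given $y$, draw $a$ from this law independently of $(b,y')$. Put $x=a+b$ and $\Phi=I(b;x\mid y,y')$. Then
\[
H(x\mid y,y')=H(a\mid y)+\Phi=\log s-J_1+\Phi .
\]
Since $\E|y-\E[b\mid y]|^2=m-\tr M$,
\[
\E|y-\tfrac x2|^2=m-\tfrac12\tr M\leq(1+\epsilon)\tfrac m2,\qquad
\E|y'-\tfrac x2|^2=\epsilon m+\tfrac12\tr M\leq(1+2\epsilon)\tfrac m2 .
\]
Each of $b$ and $x$ determines the coset of $V$ containing $y$ and $y'$, and we take differential entropies on that coset. Gaussians maximize entropy for a given second moment, so~\eqref{eq:scale} gives
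\begin{align*}
I(x;y,y')&=J_2+h(y,y'\mid b)-h(y,y'\mid x)\\
&\geq J_2+\frac m2\log\frac{4\epsilon}{(1+\epsilon)(1+2\epsilon)}\geq J_1+(\log2-3\epsilon)m .
\end{align*}
As $H(x)\leq\log s+\kappa$, we conclude that
\begin{equation}\label{eq:twoterms}
\kappa\geq(\log2-3\epsilon)m+\Phi .
\end{equation}
In particular, $m\leq3\kappa$ and $\Phi\leq\kappa$.

\medskip\noindent\emph{The contribution of convexity.}
We first check that $\E\sigma(X_y)\leq\kappa$. For each $y$, choose measurably an optimal coupling of two copies of $X_y$, and let $\tilde x$ be their sum. By convexity of the squared norm, $\E|y-\tilde x/2|^2\leq m$. Hence $h(y\mid\tilde x)\leq h(y\mid b)$, that is, $I(\tilde x;y)\geq J_1$. Therefore
\[
\log s+\kappa\geq I(\tilde x;y)+H(\tilde x\mid y)\geq J_1+(\log s-J_1)+\E\sigma(X_y).
\]

Given $y$, the points $a,b$ are independent copies of $X_y$, whose support is in convex position in an $m$-dimensional affine space, and $y'$ is an observation of $b$. Apply Proposition~\ref{prop:main} in dimension $m'=\max\{m,n_1\}$, where $n_1$ is a large constant depending on $\epsilon$, and average over $y$. This gives
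\[
\log s-J_2\leq(1+\epsilon)\tfrac{m'}2\Phi+O(m'^{2/3}\kappa).
\]
Both $J_2$ and the last term are $O_\epsilon(\log^{5/6}s)$, so $\Phi\geq(2-O(\epsilon))(\log s)/m'$ for large $s$. Since $\Phi=O_\epsilon(\sqrt{\log s})$, this forces $m'>n_1$, and thus $m'=m$. Substituting into~\eqref{eq:twoterms} completes the proof.
\end{proof}

\section{Matching Examples and the Number $c(n,k)$}\label{sec:match}

It remains to combine the lower bounds with known constructions.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We have $\varphi(n,s)\geq2\sqrt{2\log2\cdot\log s}\to\infty$, so the difference between $|A+A|$ and $|A+A|-|A|$ is negligible. The lower bound is therefore Proposition~\ref{prop:uniform}.

For the upper bound we follow Behrend~\cite{behrend}. Let $m$ attain the minimum defining $\varphi(n,s)$. Then $m\to\infty$ and $m=O(\sqrt{\log s})$. Put $t=\lceil(ms)^{1/(m-2)}\rceil$. The grid $\{0,\dots,t-1\}^m$ is covered by $mt^2$ spheres about the origin, so one of them contains a set $A$ of $s$ grid points. This set is in convex position and $|A+A|\leq(2t)^m$. Hence
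\[
\log\frac{|A+A|}{s}\leq m\log2+\frac{2\log s}{m-2}+O(\log m)+ms^{-1/(m-2)}=(1+o(1))\varphi(n,s).
\]
The last assertion of the theorem follows because $\muc(n,s)$ is nonincreasing in $n$ and $\min_{m\geq1}(m+2m^{-1}\log_2s)=2\sqrt{2\log_2s}+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dbs}]
Suppose $\muc(n,s)\leq k$. Then either $s\leq k2^{-3\sqrt{\log_2k}}$, or $\log s\geq(1-o(1))\log k$ and Theorem~\ref{thm:uniform} gives $s\leq k2^{-(2\sqrt2-o(1))\sqrt{\log_2k}}$. These estimates are uniform in $n$, so~\eqref{eq:reduction} yields the upper bound.

For the lower bound, take $n=\lfloor\sqrt{2\log_2k}\rfloor$ in the left inequality of~\eqref{eq:averkov}. The quantity under the floor grows exponentially in $n$, and so
\[
\log_2\frac{c(n,k)}{2^n}\geq\log_2k-\frac{2\log_2k}{n+1}-n-O(\log n)=\log_2k-(2\sqrt2+o(1))\sqrt{\log_2k}.\qedhere
\]
\end{proof}

\end{document}
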